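# Minimax Regret for Pricing a Multiserver Queue with General Light-Tailed Service Times and Unknown Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm posts one of $P$ prices in each of $T$ periods for a first-come, first-served queue with $c$ servers. The price determines both the Poisson arrival rate and the service-time distribution, and neither is known. Each waiting customer costs $h>0$ per unit of time. Some price is stable, but the firm knows neither which one nor the largest stability margin $\gamma$. We measure regret against the best history-dependent pricing policy that knows the model. We assume known bounds on the rates and exponentially bounded service tails, with no parametric form or density. We give an algorithm with regret $\tilde O\big((1/\gamma+h/\gamma^2)\sqrt{PT}+(P/(h\gamma))^5\big)$, where the hidden logarithmic factors depend on $c$ and on the known bounds. For polynomially large $T$, a lower bound matches the leading term up to logarithmic factors, in the worst case over price sets and possibly nonmonotone demand. The lower bound holds even with known exponential service times, so general service distributions do not change the minimax rate. The guarantees are statistical: the algorithm calls a planning oracle, and we do not bound its running time.

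**Keywords:** learning • pricing • reusable resources • multiserver queues • minimax regret • coupling analysis

## 1. Introduction

A firm that rents out computing units, vehicles, or staff time uses its price both to earn revenue and to control congestion. When waiting is costly, the right price depends on the state of the system. A price that would overload the system if left in place may be the best choice while the queue is short. When service times are not exponential, the right price can also depend on how long each current customer has been in service.

Jia et al. (2022) introduced a learning model for such systems, in which both the arrival rate and the exponential service rate depend on the price in an unknown way. Their model has no waiting cost. They control congestion by discarding prices that are unstable or nearly so, and they show that one static price is then nearly optimal. This reduces the problem to a bandit and gives regret $\tilde O(\sqrt{PT})$. They leave general service distributions open.

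We ask whether the firm can learn the optimal dynamic policy itself when congestion has a cost, and how the difficulty grows as spare capacity shrinks.

### 1.1. Brief Problem Statement

We keep the queue, the periodic price review, and the usage-based payments of Jia et al. (2022). We allow general service distributions and charge a linear waiting cost. Price is the only control, and a service time is revealed only when the service ends. The benchmark knows the model and may use every price, including the unstable ones.

### 1.2. Main Results and Contributions

Fix the number of servers and the regularity bound in Assumption 1. For polynomially large $T$, Theorems 1 and 2 show that the minimax regret over price sets and instances with stability margin at least $\gamma$ is

$$
\tilde\Theta\Big(\Big(\frac1\gamma+\frac h{\gamma^2}\Big)\sqrt{PT}\Big).
$$

To our knowledge, this is the first square-root regret bound against the fully dynamic optimum for a multiserver queue with waiting costs and unknown general service distributions. The upper bound rests on three ideas.

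a. *A coupling with pauses.* A system with extra work cannot simply copy the policy of a system without it, because it observes service completions too late. We pause the copied system whenever its information is at risk of being unavailable. The expected number of pauses is $\tilde O(1/\gamma)$ (Proposition 2).

b. *Bounded variation of the optimal value.* General distributions cannot be estimated in total variation, and the value function need not be continuous in the state. We show that it has bounded variation in each service time. Uniform estimates of distribution functions therefore suffice (Propositions 3 and 4).

c. *Stability without pruning.* We cap the waiting cost in the planning problem. The resulting value function is a Lyapunov function for the true system, and it keeps the queue below the cap (Proposition 6). No price is discarded.

### 1.3. Literature Review

**1.3.1. Pricing and Learning in Queues.** Low (1974), Ata and Shneorson (2006), and Kim and Randhawa (2018) study state-dependent pricing when the model is known. Chen et al. (2023, 2024) learn a static price and capacity for a single-server queue with general service times. Apart from Jia et al. (2022), the closest work is Chen et al. (2026), who learn threshold pricing policies in a birth–death queue. Their open directions include weaker prior information about stability and lower bounds that capture heavy traffic. We resolve both in our model. Their demand may depend on congestion, whereas ours does not.

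**1.3.2. Reinforcement Learning.** Optimistic models and doubling batches come from Jaksch et al. (2010), and we follow Wei et al. (2020) in using discounting to approximate average cost. General bounds for continuous states assume smoothness and have rates worse than $\sqrt T$ (Ortner and Ryabko 2012). Anselmi et al. (2022) and Weber et al. (2024) exploit the structure of finite queues with exponential service. Agrawal and Jia (2022) bound relative values by coupling in an inventory model.

**1.3.3. Monotone Stochastic Optimization.** Guo et al. (2021) and Agarwal et al. (2024) use monotonicity to learn from empirical distributions. For continuous distributions, the latter use the Kolmogorov distance and assume policies with boundedly many thresholds. We use the same distance. No threshold structure is available here, and Proposition 3 takes its place.

**1.3.4. Transient Analysis of Queues.** Jia et al. (2022) and Nguyen et al. (2025) bound mixing times of $M/M/c$ queues. We need no mixing estimate for the policies being learned. We use the monotonicity of Kiefer and Wolfowitz (1955) and a drift argument in the style of Hajek (1982).

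### 1.4. Structure of This Paper

Section 2 gives the model and Section 3 the algorithm. Sections 4 and 5 present the upper and lower bounds, and Section 6 concludes. Complete proofs are in the appendices.

## 2. Problem Formulation

The system starts empty. At each time $t=0,\dots,T-1$, where $T\ge3$, the firm posts a price $p_t$ from a set $\mathcal P\subset(0,1]$ of size $P$. If $p_t=p$, customers arrive during $(t,t+1]$ as a Poisson process of rate $\lambda_p$. Their service times are independent and positive, with distribution $F_p$ and mean $m_p$. A customer keeps this price and service time if the posted price later changes.

The $c$ servers work in order of arrival and do not idle while anyone waits. The firm observes arrivals, service starts, and departures. It cannot refuse, remove, or reorder customers.

Let $S_i$, $w_i$, and $p(i)$ be the service time, waiting time, and price of customer $i$. The expected profit of a nonanticipating policy $\pi$ is

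$$
J^\pi=\mathbb E\sum_{i\text{ arriving by }T}\big(p(i)S_i-hw_i\big).
$$

We take $h\in(0,1]$. The upper bounds on $h$ and on prices only fix the monetary unit. Write $\bar F=1-F$ and $\rho_p=\lambda_pm_p/c$.

**Assumption 1.** A number $n\ge2$ is known such that $c\le n$ and, for all $p$ and all $s\ge0$,

$$
1/n\le\lambda_p\le n,\qquad m_p\ge1/n,\qquad \bar F_p(s)\le2e^{-s/n}.
$$

**Assumption 2.** The stability margin $\gamma=1-\min_p\rho_p$ is positive.

The firm knows only $n,c,h,\mathcal P$, and $T$. Exponential, deterministic, and integer-valued service times are all allowed.

**Definition 1.** The regret of $\pi$ is $\mathrm{Regret}(\pi,T)=J^*-J^\pi$, where $J^*$ is the supremum of expected profit over all nonanticipating policies that know $(\lambda_p,F_p)_{p\in\mathcal P}$.

We write $a\lesssim b$ if $a\le(\log T)^Cb$ for some $C$ that depends only on $n$.

### 2.1. A Capped Planning Benchmark

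Set $B=\lceil40n\log T\rceil$ and $\eta=e^{-B/n}\le T^{-40}$. A model $\theta=(\lambda_p,F_p)_p$ is *regular* if, for every $p$, we have $\lambda_p\in[1/n,n]$, $F_p$ is supported on $(0,B]$, $m_p\ge1/(2n)$, and

$$
\eta\le\bar F_p(s)\le2e^{-s/n}\qquad(0\le s<B).
$$

Appendix B shows that the true model can be replaced by a regular one at negligible cost.

A *state* $x$ lists the customers present in order of arrival, with their prices and ages. The age of a customer is the amount of service received so far. Given the observed history, the service times of these customers are independent, each conditioned to exceed its age. The state is therefore a controlled Markov chain. Let $|x|$ be the number of customers in $x$, let $\varnothing$ be the empty state, and let $Q(u)$ be the number waiting at time $u$.

Put $R=2n^2$, which bounds every revenue rate. For a regular model and an integer cap $q$, the cost of period $t$ is

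$$
\kappa_t=R-p_t\lambda_{p_t}m_{p_t}+h\int_t^{t+1}\min\{Q(u),q\}\,du\ \in\ [0,R+hq].
$$

Let $V(x)$ be the least expected discounted cost from $x$, with discount factor $\alpha=1-1/T$. Define $v=V-V(\varnothing)$ and $g=V(\varnothing)/T$. With bounded costs and finitely many actions, the Bellman equation holds and its minimizers form an optimal stationary policy (Blackwell 1965). Writing $X'$ for the next state, the equation is

$$
\min_p\mathbb E_{x,p}[D]=g+\frac{v(x)}T,\qquad\text{where } D=\kappa+\alpha\big(v(X')-v(x)\big).\tag{1}
$$

## 3. Online Learning and Pricing Algorithm

The algorithm, batch optimistic planning (BOP), has one tuning parameter $K=(\log T)^{C_1}$. Here $C_1$ is a sufficiently large constant that depends only on $n$.

Let $T_p(t)$ be the number of periods before $t$ with price $p$. Let $M_p(t)$ be the largest $m$ such that the first $m$ customers of price $p$ have all departed by time $t$. We estimate $\lambda_p$ by the average count $\hat\lambda_p$ in those periods, and $F_p$ by the empirical distribution $\hat F_p$ of those customers. Using only a completed prefix avoids a bias toward short services.

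The *confidence set* consists of the regular models that have satisfied, at every integer time so far,

$$
|\lambda_p-\hat\lambda_p|\le K/\sqrt{T_p},\qquad\|F_p-\hat F_p\|_\infty\le K/\sqrt{M_p}\qquad(p\in\mathcal P).
$$

### 3.1. Warm-Up Phase

The firm cycles through the prices until the estimation error is small relative to the estimated margin $\hat\gamma=1-\min_p\hat\lambda_p\hat m_p/c$. Let $\hat p$ attain this minimum when the warm-up ends. To *drain* the system means to post $\hat p$ until the system is empty at an integer time.

### 3.2. Learning Phase

Each batch starts from the empty state and follows the optimal policy of an optimistic model.

**Algorithm 1 (BOP).** Run the following steps until time $T$.

1. Post the prices cyclically, one period each, until $K/\sqrt{\min_p\min\{T_p,M_p\}}\le\hat\gamma/K^5$.
2. Set $\delta=\hat\gamma/2$, $q_0=1/h+1/\delta$, and $q=\lceil K^6q_0\rceil$.
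3. Drain the system.
4. Choose a model in the confidence set whose value $g$ is within $1/T$ of the infimum over that set.
5. Follow its optimal stationary policy until some $T_p$ or $M_p$ has doubled since Step 4. Return to Step 3.

If the confidence set is empty, or a service outlasts $B$, the firm posts any fixed price from then on. The choice in Step 4 can be made universally measurable (Bertsekas and Shreve 1978, proposition 7.50).

## 4. Performance Analysis of BOP

### 4.1. Coupling Bounds for the Value Function

In this subsection, $\theta$ is a regular model whose stability margin lies in $[\delta,3\delta]$. We put

$$
q_0=1/h+1/\delta,\qquad\ell=hq/\delta,
$$

and assume $K^2q_0\le q\le\delta T$.

Number the customers present at the start of a period, followed by those who arrive during it, in order of arrival. The period is *calm* if at most $k$ customers arrive and no customer numbered above $k$ starts service by its end. Lemma A.2 provides an integer $k$ with $2c\le k\lesssim1$ for which every period is calm with conditional probability at least $1-\eta$.

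**Proposition 1 (Draining and Growth).**

1. Suppose a price with $\rho_p\le1-\delta$ is posted from state $x$ until the first integer time $\tau$ at which the system is empty. Then
$$
\mathbb E\tau\le\frac{K|x|}\delta,\qquad\mathbb E\Big[R\tau+h\int_0^\tau Q(u)\,du\Big]\le\frac{Kh|x|(|x|+q_0)}\delta.
$$
2. We have $0\le g\le Khq_0$ and $0\le v(x)\le Kh|x|(|x|+q_0)/\delta$.
3. If $|x|\ge q/2$, then $v(x)\ge\ell q/K$.

**Proposition 2 (Cost of a Few Extra Customers).** Suppose that all but at most $2k$ customers of $x$ are waiting and are matched, in order and with equal prices, to waiting customers of $y$. Let $V^\pi(y\mid s)$ be the discounted cost of a policy $\pi$ from $y$ when the unmatched customers of $y$ have fixed service times $s$. Then

$$
V(x)\le V^\pi(y\mid s)+K\ell\qquad\text{for all }\pi\text{ and }s.
$$

In particular, $V(x)\le V(y)+K\ell$.

*Proof Sketch.* The controller of $x$ simulates $\pi$ from $y$, and posts a stable price whenever the simulation must pause. A pause gains one period of lead and admits work that costs at most $1-\delta$ periods on average. Wald's identity bounds the number of pauses. □

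**Proposition 3 (Dependence on Ages).** Suppose the customers of $x'$ form a sublist of those of $x$, with ages $a_i'\ge a_i$. Then

$$
V(x')-V(x)\le K\ell\sum_{i\in x'}\log\frac{\bar F_{p(i)}(a_i)}{\bar F_{p(i)}(a_i')}.
$$

**Proposition 4 (One-Period Model Error).** In a calm period, $|D|\le K\ell$. Let $\theta'$ be another regular model with $|\lambda_p-\lambda_p'|\le\zeta_p$ and $\|F_p-F_p'\|_\infty\le\varepsilon_p$ for all $p$. If $|x|\le T^2$, then

$$
\big|\mathbb E^\theta_{x,p}[D]-\mathbb E^{\theta'}_{x,p}[D\,\mathbf 1_{\rm calm}]\big|\le K\ell\,e(x,p)+1/T,
$$

where

$$
e(x,p)=\zeta_p+\varepsilon_p+\sum_{i\le\min\{k,|x|\}}\min\Big\{1,\frac{\varepsilon_{p(i)}}{\bar F'_{p(i)}(a_i)}\Big\}.
$$

Both expectations use the function $v$ of $\theta$. Each uses its own model's revenue rate in $\kappa$.

### 4.2. Performance of BOP

Call $RT-J^\pi$ the *loss* of $\pi$. It equals the expected total of the period costs when the cap is removed and waiting after time $T$ is included.

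**Proposition 5 (Benchmark).** If the true model satisfies the conditions of Section 4.1, then every policy has loss at least $Tg-K\ell\sqrt T-3K\ell q$.

**Proposition 6 (Stability During Learning).** Suppose the true model is regular and $T\ge K^{14}(P/(h\gamma))^2$. With probability at least $1-T^{-10}$, the following all hold:

- The warm-up lasts at most $K^{13}P/\gamma^2$ periods.
- The true margin satisfies $\delta\le\gamma\le3\delta$.
- Fewer than $q/2$ customers are present at every integer time of every batch, including its end.

**Theorem 1.** Under Assumptions 1 and 2, there is a constant $C$ depending only on $n$ such that

$$
\mathrm{Regret}(\mathrm{BOP},T)\le(\log T)^C\left[\Big(\frac1\gamma+\frac h{\gamma^2}\Big)\sqrt{PT}+\Big(\frac P{h\gamma}\Big)^5\right].
$$

*Proof Sketch.* By Proposition 6, the cap does not bind within batches. Optimism and Proposition 5 reduce the regret in batches to a sum of one-period errors. By Proposition 4, the leading term of this sum is $\tilde O(\ell\sqrt{PT})$, and $\ell\lesssim1/\gamma+h/\gamma^2$. The warm-up and the drains contribute to the second term. Appendix B gives the full proof. □

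## 5. A Matching Lower Bound

**Theorem 2.** For every $c\ge1$ there are constants $a,C>0$ with the following property. Let $P\ge3$, $\gamma\in(0,1/2]$, $h\in(0,1]$, and $T\ge CP(h\gamma)^{-6}$. There is a set of $P$ prices such that every learning policy $\pi$ has

$$
\mathrm{Regret}(\pi,T)\ge a\Big(\frac1{\gamma\log T}+\frac h{\gamma^2}\Big)\sqrt{PT}
$$

on some instance with stability margin at least $\gamma$. The instance satisfies Assumption 1 with $n=\max\{c,40\}$, and all of its service times are exponential with known mean one.

*Proof Sketch.* Among $P-1$ nearly equal prices, one has slightly less demand than the others. At load $1-\beta$, an extra customer typically causes a waiting cost of order $h/\beta^2$. We make $\beta$ as small as possible while keeping the remaining, safer price unattractive. Demand in this construction is not monotone in price. Appendix C gives the full proof. □

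The two theorems match up to logarithmic factors once $T$ exceeds a constant multiple of $(P/(h\gamma))^{10}$.

## 6. Conclusion

Under Assumptions 1 and 2, a firm can learn the optimal dynamic pricing policy for a multiserver queue at a square-root rate, using price alone and without knowing a stable price. Up to logarithmic factors, the worst-case cost of learning is determined by the stability margin and the waiting cost.

Three questions remain open.

- Our proof waits for the system to empty, so it does not give polynomial dependence on $c$.
- We do not know whether Step 4 of Algorithm 1 has an efficient substitute.
- Balking and reneging destroy the monotonicity in Lemma A.1, and our results do not cover them.

## Appendix A. Proofs of Section 4.1

In this appendix, the factors implied by $\lesssim$ do not depend on $K$. We take $K$ larger than all of them.

We often let a controller simulate a *shadow* system and post the prices chosen there. Some shadow customers are shared with the real system. The controller knows the service times of the others.

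**Lemma A.1 (Shadow Comparison).**

1. Suppose the real customers initially form a sublist of the shadow customers, with equal service times and no smaller ages, and both systems receive the same later customers. Then each real customer starts no later than its copy and always has at least as much attained service. Hence the real queue is never longer.
2. Whenever each shared customer has attained at least as much service in the real system as in the shadow, the controller can reconstruct the shadow's history.

*Proof.* For part 1, treat the initial customers as arriving in order at time zero with their remaining service times. Give absent customers service time zero. Each customer replaces the earliest server release time $f$ by $\max\{f,\text{arrival time}\}+S$. This operation is monotone in $S$ and in the sorted vector of release times, so the claim follows by induction.

For part 2, a shared customer who is unfinished in the real system is also unfinished in the shadow. Replacing every such service time by infinity therefore leaves the shadow's history unchanged. ∎

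**Lemma A.2 (Calm Periods).** There is an integer $k$ with $2c\le k\lesssim1$ such that a period is calm with probability at least $1-\eta$, for every regular model, state, and price.

*Proof.* Suppose customer $k+1$ starts within the period. Then customers $c+1,\dots,k$ have total service time at most $c+cB$. These times are independent, bounded by $B$, and have means at least $1/(2n)$. Hoeffding's inequality and the Poisson tail bound give the claim with $k$ of order $B^3$. ∎

**Proof of Proposition 1.** Let $W_t$ be the total remaining work at time $t$, and let $\bar w=c(B+1)$.

*Reaching a low workload.* If a server is idle, the workload is at most $cB$. So if $W_t>\bar w$, no server idles in the next period and $W_{t+1}=W_t-c+Y$. Here $Y$ is the arriving work, with $\mathbb EY\le(1-\delta)c$ and $\mathbb EY^2\lesssim1$.

Condition on the past, including the service times of all customers present. The drift of $W_t$ above $\bar w$ is at most $-\delta c$. At every workload,

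$$
\mathbb E[W_{t+1}^2-W_t^2]\le-2\delta cW_t+A\qquad\text{for some }A\lesssim1.\tag{A.1}
$$

Thus the first integer time $\sigma$ with $W_\sigma\le\bar w$ satisfies

$$
\mathbb E\sigma\le\frac{W_0}{\delta c},\qquad\mathbb E\sum_{t<\sigma}W_t\le\frac{W_0^2+A\,\mathbb E\sigma}{2\delta c}.\tag{A.2}
$$

*Emptying from a low workload.* Suppose $W_0\le\bar w$, and put $t_1=(2\bar w+2)^2$. By the tail bound, there is $s_0=O(\log t_1)$ with $nt_1\mathbb E[S;S>s_0]\le1$. Call a time *favorable* if some server is idle and every customer present has service time at most $s_0$.

Let $\mathbb P'$ be the law under which the arrival rate on $[0,t_1]$ is multiplied by $1-t_1^{-1/2}$. Under $\mathbb P'$:

- The expected idle server time is at least $c\sqrt{t_1}-\bar w$. So some server is idle for expected time at least $\bar w+2$.
- Initial customers are in service for time at most $\bar w$.
- New customers with $S>s_0$ are in service for expected time at most one.

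The expected amount of favorable time is therefore at least one. Hence a favorable time in $[0,t_1]$ exists with $\mathbb P'$-probability at least $1/t_1$.

The likelihood ratio satisfies $\mathbb E(d\mathbb P'/d\mathbb P)^2\le e^n$. By Cauchy–Schwarz, the same event has $\mathbb P$-probability at least $e^{-n}/t_1^2$. With conditional probability at least $e^{-n(s_0+1)}$, nobody arrives for $s_0+1$ time units after the first favorable time. So a trial of length $\lceil t_1+s_0+1\rceil\lesssim1$ empties the system at an integer time with probability $\gtrsim1$.

*Part 1.* Alternate trials with returns to $\{W\le\bar w\}$. The expected number of trials is $\lesssim1$, and $\mathbb EW^2\lesssim1$ throughout a trial. Since $W_0\le B|x|$, (A.2) gives

$$
\mathbb E\tau\lesssim|x|/\delta,\qquad\mathbb E\sum_{t<\tau}W_t\lesssim|x|(|x|+1/\delta)/\delta.
$$

Given the observed history, the mean of $W_t$ is at least $(|X_t|-c)/(2n)$. Also, the queue during a period is at most $|X_t|$ plus the number of arrivals. Part 1 follows.

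*Part 2.* From the empty state, the controller can sample the customers of $x$ and simulate an optimal policy from $x$. Lemma A.1 gives $v(x)\ge0$. Draining and then acting optimally gives the upper bound on $v$.

For $g$, post the least loaded price forever from the empty state. Multiplying (A.1) by $\alpha^t$ and summing gives $(1-\alpha)\sum_t\alpha^t\mathbb EW_t\lesssim1/\delta$. Hence $g\lesssim1+h/\delta=hq_0$.

*Part 3.* Every price has load at least $1-3\delta$. Under any policy, $W_t\ge W_0-3\delta ct+Z_t$, where $Z_t$ is a mean-zero martingale with variance $\lesssim t$. Moreover, $W_0$ is at least the work of $\lceil q/4\rceil$ waiting customers. That work has mean at least $q/(8n)$ and variance $\lesssim q$.

Let $t\le t_0=q/(48nc\delta)$. Both variances are $\lesssim q/\delta\le q^2/K^2$. Chebyshev's inequality gives $W_t\ge q/(32n)$ with probability at least $1/2$. During the following period, $Q\ge(W_t-c-cB)/B$, so $\mathbb E\kappa_t\gtrsim hq$.

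Since $g\le hq/K$, $t_0\le T$, and $v\ge0$, evaluating an optimal policy gives

$$
v(x)\ge\sum_{t\le t_0}\alpha^t(\mathbb E\kappa_t-g)\gtrsim hq^2/\delta=\ell q.\qquad∎
$$

**Proof of Proposition 2.** Start the real system at $x$. Start a shadow at $y$ with the given service times $s$. Real periods are of two kinds.

- In an *advancing* period, the controller posts the price that $\pi$ chooses in the shadow. The arrivals join both systems, and the shadow clock moves forward one period.
- In a *paused* period, the controller posts the least loaded price, and the shadow clock stands still.

Matched customers and arrivals in advancing periods are shared. All other real customers are *extra*. Let $\tau(t)$ count the pauses before time $t$, and let $I(t)$ be the server time spent on extra customers during $[0,t]$. Both are observable.

The policy has three phases.

1. As long as all real servers have been busy throughout $[0,t]$, pause exactly when $\tau(t)\le I(t)/c+B+1$.
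2. Then pause until the real system is empty at an integer time.
3. Then always advance.

*The policy is implementable.* Consider an advancing period $(t,t+1]$ of Phase 1. Let $u\in[t,t+1]$ be a time up to which no real server has idled. Take a shared customer whose shadow start time satisfies $b'\le u-\tau(t)$. Let $b$ be its real start time, and let $\Sigma$ be the total service time of its shared predecessors.

In the shadow, all these predecessors start by $b'$, so $\Sigma\le c(b'+B)$. In the real system, all servers work on these predecessors or on extra customers until time $\min\{b,u\}$. Hence

$$
c\min\{b,u\}\le\Sigma+I(u)\le c(b'+B)+I(t)+c<c\big(b'+\tau(t)\big)\le cu.
$$

Therefore $b<b'+\tau(t)$. Each shared customer thus has at least as much attained service in the real system at time $u$ as in the shadow at time $u-\tau(t)$. A shared customer who is waiting in the real system is also waiting in the shadow.

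Taking $u=t$ and applying Lemma A.1 shows that the shadow's next price is available in Phase 1. At the start of Phase 3, all shared service times are known and the real system is empty. Lemma A.1 applies from then on.

The arrivals and service times of each advancing period are fresh given the past. So the shadow has exactly the law of $\pi$ started from $y$ with service times $s$.

*The number of pauses.* Let $Y_j$ be the work arriving in the $j$th pause. These variables are i.i.d., and $I(t)\le2kB+\sum_{j\le\tau(t)}Y_j$. Phase 1 therefore has at most

$$
\nu=\min\Big\{m:\sum_{j\le m}(1-Y_j/c)>2kB+B+1\Big\}
$$

pauses. The summands are at most one and have mean at least $\delta$. Wald's identity gives $\mathbb E\nu\lesssim1/\delta$.

Phase 2 starts less than one period after the first time a server is idle, so on average at most $c+n$ customers are then present. By Proposition 1, its expected length is $\lesssim1/\delta$.

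*The cost.* Charge $R+hq\lesssim hq$ to every pause and to the last period of Phase 1. In Phase 3, the real cost is at most the shadow cost.

In every other advancing period, the real value of $\min\{Q,q\}$ exceeds the shadow value by at most the number of extra customers among the first $q$ who wait. A customer stays among these for at most $qB$ time units. Phase 1 has $\lesssim1/\delta$ extra customers in expectation.

The expected total excess is thus $\lesssim hq/\delta=\ell$. Finally, shadow costs are nonnegative, so incurring them later cannot increase their discounted sum. ∎

**Proof of Proposition 3.** Let $\pi$ be optimal from $x$. Let $E$ be the event, for the system started at $x$, that $S_i>a_i'$ for all $i\in x'$. Then $\mathbb P(E)=e^{-z}$, where $z$ is the sum in the statement.

Run the real system from $x'$ and a shadow from $x$. Share the customers of $x'$ and all later arrivals, and sample the remaining shadow customers. The shadow then has the law of $\pi$ conditioned on $E$. By Lemma A.1, $V(x')$ is at most the conditional cost of $\pi$ given $E$.

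Let $s$ list the service times of the at most $2c$ customers who are in service in $x$ or in $x'$. The event $E$ depends only on $s$. Apply Proposition 2 with $y=x$, leaving these customers unmatched. For some $L\lesssim\ell$, the variable

$$
Z=V^\pi(x\mid s)-V(x)+L
$$

is nonnegative, and its mean is $L$. Thus $\mathbb E[Z\mid E]\le Le^z$, which gives $V(x')-V(x)\le L(e^z-1)$.

Every customer waiting in $x'$ also waits in $x$. So Proposition 2 also gives $V(x')-V(x)\le L$. The result follows from $\min\{1,e^z-1\}\le2z$. ∎

**Proof of Proposition 4.** In a calm period, the customers of $x$ numbered above $k$ wait in both $x$ and $X'$. Each state has at most $2k$ other customers. Applying Proposition 2 in both directions gives $|v(X')-v(x)|\lesssim\ell$, and hence $|D|\lesssim\ell$.

By Proposition 1, $(\mathbb ED^2)^{1/2}\lesssim T^5$. So periods that are not calm contribute at most $1/T$ under either model. The revenue rates differ by $\lesssim\zeta_p+\varepsilon_p$. It remains to compare the two expectations of

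$$
f=\mathbf 1_{\rm calm}\Big[h\int_0^1\min\{Q(u),q\}\,du+\alpha\big(v(X')-v(x)\big)\Big].
$$

The two arrival processes can be coupled to agree except with probability $\zeta_p$, at cost $\lesssim\ell\zeta_p$. Fix the arrival times, with at most $k$ arrivals. Then $f$ depends only on the service times of the customers numbered at most $k$. Fix all but one of these, and call that one $s$.

We claim that the total variation of $f$ in $s$ is $\lesssim\ell$. All start and departure times are nondecreasing in $s$. The period is therefore calm on an upper interval of values of $s$. On that interval, the integral term is monotone and at most $hq\le\ell$.

Let $\hat a_i(s)$ be the time since customer $i$ started service, measured at the end of the period, or zero if the customer has not started. Define

$$
\Psi(s)=-\sum_{i\le k}\log\max\{\eta,\bar F_{p(i)}(\hat a_i(s))\}.
$$

This function is nonincreasing and lies in $[0,kB/n]$. If $s'<s$ are both in the calm interval, then $X'(s')$ is a sublist of $X'(s)$ with no smaller ages. By Proposition 3, for some $L\lesssim\ell$,

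$$
v(X'(s'))-v(X'(s))\le L\big(\Psi(s')-\Psi(s)\big).
$$

So $v(X'(s))-L\Psi(s)$ is nondecreasing. Both this function and $L\Psi$ have oscillation $\lesssim\ell$. The jump of $f$ at the endpoint of the interval is also $\lesssim\ell$. This proves the claim.

By integration by parts, the expectations of a function under two distributions differ by at most its total variation times their Kolmogorov distance. For a customer of price $r$ and age $a$, the two conditional service distributions have Kolmogorov distance at most $\min\{1,2\varepsilon_r/\bar F_r'(a)\}$. For a new arrival, the distance is at most $\varepsilon_p$. The service times are independent, so replacing their distributions one at a time completes the proof. ∎

## Appendix B. Proofs of Section 4.2

In a period $u$, put

$$
\xi_u=D_u\mathbf 1_{\rm calm}-\mathbb E[D_u\mathbf 1_{\rm calm}\mid\text{history at time }u].
$$

These are martingale differences with $|\xi_u|\lesssim\ell$. By Azuma's inequality and a union bound, with probability at least $1-T^{-20}$,

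$$
\Big|\sum_{u=s}^{t-1}\xi_u\Big|\le K\ell\sqrt{t-s}\qquad\text{for all }s<t\le T.\tag{B.1}
$$

**Proof of Proposition 5.** Suppose that all periods are calm and that (B.1) holds. Let $s\le T$ be the last integer time with $|X_s|\le q$. By (1), and by Proposition 4 with $\theta'=\theta$,

$$
\sum_{u<s}\kappa_u=\sum_{u<s}D_u-\alpha v(X_s)\ge sg-1-K\ell\sqrt T-2K\ell q.
$$

For $u>s$ we have $\kappa_u\ge h(q-k)\ge g$. Also $\kappa_s\ge0$ and $g\le\ell$.

The exceptional event has probability at most $T^{-10}$, and costs are nonnegative on it. The loss is at least $\mathbb E\sum_{u<T}\kappa_u$, so the bound follows. ∎

**The good event for BOP.** Assume the hypotheses of Proposition 6, and let $F_p$ denote the true distributions. Generate service times from i.i.d. uniform variables in order of arrival, by

$$
S_i=\inf\{s:\bar F_{p(i)}(s)\le U_i\}.
$$

A customer who is present at age $a$ then has $\bar F_{p(i)}(a)\ge U_i$.

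A customer's price is chosen before its uniform variable is used. So the variables $U_{p,1},U_{p,2},\dots$ of the price-$p$ customers are also i.i.d., after extending the sequence with independent variables. The same holds for the arrival counts in successive price-$p$ periods.

Put $\bar\varepsilon=6\gamma/K^5$. The *good event* is the event that the following four statements hold.

- **(G1)** All $T$ periods are calm. In particular, at most $kT\le T^2$ customers arrive.
- **(G2)** For all $p$ and $m\le T^2$, the estimates from the first $m$ periods and from the first $m$ customers of price $p$ have error at most $K/\sqrt m$.
- **(G3)** For every block of $m$ consecutive indices among the first $T^2$, and for all $p$ and $m\le T^2$,
$$
\sum_{i\in\text{block}}\min\{1,\bar\varepsilon/U_i\}\lesssim1+\bar\varepsilon m,\qquad\sum_{i\le m}\min\Big\{1,\frac1{\sqrt i\,U_{p,i}}\Big\}\lesssim\sqrt m.
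$$
- **(G4)** Inequality (B.1) holds. Here $D_u$ uses the function $v$ of the current batch and the true revenue rate. We set $\xi_u=0$ outside batches and whenever the conditions of Section 4.1 fail.

Statement (G1) follows from Lemma A.2. Statement (G2) follows from Bernstein's inequality and the bound $\mathbb P(\|\hat F-F\|_\infty>z)\le2e^{-2mz^2}$ for $m$ independent samples (Massart 1990). Statement (G3) follows from Chernoff bounds and the identity $\mathbb E\min\{1,z/U\}=z(1+\log(1/z))$ for $z\le1$. The good event has probability at least $1-T^{-10}$.

**Proof of Proposition 6.** Work on the good event. The true model then always lies in the confidence set.

*The warm-up.* If all confidence radii are at most $r$, every model in the set has loads within $(n+1)Br\le Kr$ of the estimated loads. When the warm-up stops, all such models therefore have margin in $[\delta,3\delta]$, and $\hat p$ has true load at most $1-\delta$.

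The stopping rule holds once all counters reach $m=\lceil4K^{12}/\gamma^2\rceil$. By (G2), each price has at least $m$ arrivals within $\lceil2nm\rceil$ cycles. By (G1), at most $kP\lceil2nm\rceil$ customers arrive in those cycles. They all depart within $B$ times that many further periods. This gives the stated duration.

The hypothesis on $T$ also gives $T\ge K^4q/\delta$. Hence Section 4.1 applies to the true model and to every batch model.

*Errors over a window.* At a decision time $u$ in a batch, no counter has yet doubled. So Proposition 4 applies to the batch model and the true model with

$$
\zeta_p=3K/\sqrt{T_p(u)},\qquad\varepsilon_p=3K/\sqrt{M_p(u)}.
$$

Both are at most $\bar\varepsilon$. Write $e_u$ for the resulting error term. By (1),

$$
D_u\le g+\frac{v(X_u)+1}T+K\ell e_u+\xi_u.\tag{B.2}
$$

A customer is among the first $k$ at no more than $kB+1$ integer times. Over $m$ consecutive periods, the customers who occupy these positions consist of at most $c$ already in service and a block of at most $k(m+1)$ consecutive customers. Thus (G3) gives

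$$
\sum_ue_u\le K(1+\bar\varepsilon m)\tag{B.3}
$$

over any $m$ consecutive periods of a batch.

*The queue bound.* Suppose $t$ is the first time in some batch with $|X_t|\ge q/2$. Put $q_1=q/K^2\ge K^4q_0$. Let $s<t$ be the last time in that batch with $|X_s|\le q_1$. Such a time exists because the batch starts empty. Put $m=t-s$.

For $s<u<t$, calmness gives $\kappa_u\ge hq_1/2$. For $s\le u<t$, Proposition 1 and the choice of parameters give

$$
g\le\frac{hq_1}{K^3},\qquad\frac{v(X_u)+1}T\le\frac{2hq_1}K,\qquad K^2\ell\bar\varepsilon\le\frac{18hq_1}K.
$$

These three terms sum to at most $hq_1/4$. Summing (B.2) and using (B.1) and (B.3),

$$
\begin{aligned}
\alpha\big(v(X_t)-v(X_s)\big)&\le hq_1+K^2\ell+K\ell\sqrt m-\frac{mhq_1}4\\
&\le hq_1+K^2\ell+\frac{K^2\ell^2}{hq_1}\ \le\ \frac{3\ell q}{K^2}.
\end{aligned}
$$

The last step uses $\delta q_1\ge K^4$ and $q\ge K^6$. Proposition 1 also gives $v(X_s)\le2\ell q/K^3$. Hence $v(X_t)<\ell q/K$, which contradicts part 3 of Proposition 1. ∎

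**Proof of Theorem 1.** From here on, $\lesssim$ may include powers of $K$.

*Reductions.* Under any policy, the realized profit has second moment $\lesssim T^4$, so the regret is $\lesssim T^2$. We may therefore assume $T\ge K^{15}(P/(h\gamma))^2$.

Replace $\bar F_p(s)$ by $\max\{\bar F_p(s),\eta\}$ for $s<B$, and by zero for $s\ge B$. The new model is regular, and its margin is within a factor of two of $\gamma$. Under the quantile coupling, each service time changes with probability at most $2\eta$. By Cauchy–Schwarz, the expected profit of every policy changes by at most one. So we may assume the hypotheses of Proposition 6. The complement of the good event then contributes at most one to the loss.

*Total estimation error.* We show that on the good event

$$
\sum_{u\text{ in batches}}e_u\lesssim\sqrt{PT}+Pq.\tag{B.4}
$$

The arrival-rate terms sum to $\lesssim\sum_p\sqrt{T_p(T)}\le\sqrt{PT}$.

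For the other terms, note that the earliest-arriving customer still present started service within the last $B$ periods. By (G1), at most $kB$ later customers have departed. So the number $A_p(u)$ of price-$p$ arrivals by time $u$ satisfies

$$
A_p(u)\le M_p(u)+|X_u|+kB.
$$

By (G2), $T_p(u)\lesssim A_p(u)+1$, and hence $T_p(u)\lesssim M_p(u)+q$. Apart from $\lesssim q$ periods per price, the term $\varepsilon_{p_u}$ is therefore $\lesssim1/\sqrt{T_{p_u}(u)}$. These terms sum to $\lesssim\sqrt{PT}+Pq$.

Finally, suppose the $i$th customer of price $p$ is among the first $k$ at time $u$. Then $i\le M_p(u)+k+kB$, so $\varepsilon_p\lesssim1/\sqrt i$. This customer contributes $\lesssim\min\{1,1/(\sqrt i\,U_{p,i})\}$ in each of at most $kB+1$ periods. By (G3), the total is $\lesssim\sum_p\sqrt{A_p(T)}\lesssim\sqrt{PT}$. This proves (B.4).

*Loss in batches.* By Proposition 6 and calmness, $Q\le q$ throughout every batch, so $\kappa_u$ is the uncapped cost. Each batch starts with $v=0$ and ends with $v\ge0$. Hence $\sum\kappa_u\le\sum D_u$ over a batch.

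Let $g^*\ge0$ be the true model's value of $g$ for the chosen cap. Step 4 gives $g\le g^*+1/T$ in every batch. Now sum (B.2) over all batches, and use (B.1), (B.4), and $v(X_u)\le K\ell q$. This gives

$$
\sum_{u\text{ in batches}}\kappa_u-Tg^*\lesssim\ell\sqrt{PT}+P\ell q.
$$

Proposition 5 holds for every pair $(\delta,q)$ that can arise on the good event. It shows that $Tg^*$ exceeds the optimal loss by $\lesssim\ell\sq T+\ell q$.

*Loss outside batches.* To account for waiting after time $T$, let the run end with a completed drain. Later arrivals do not change earlier waiting times, so this can only increase the loss.

The warm-up has length and population $\lesssim P/\gamma^2$. By Proposition 1, the warm-up and the first drain together cost $\lesssim P^2/\gamma^5$ in expectation.

The doubling rule allows $\lesssim P$ batches. Each later drain starts with fewer than $q/2$ customers, so its conditional expected cost is $\lesssim\ell q$. These conditional bounds use only the population and the load of $\hat p$ at the start of the drain, both of which are determined by the past.

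Adding the terms gives

$$
\mathrm{Regret}(\mathrm{BOP},T)\lesssim\ell\sqrt{PT}+P\ell q+P^2/\gamma^5,
$$

with $\ell$ and $q$ replaced by their bounds $\ell\lesssim1/\gamma+h/\gamma^2$ and $q\lesssim1/h+1/\gamma$ on the good event. The theorem follows. ∎

## Appendix C. Proof of Theorem 2

Constants in $O(\cdot)$ depend only on $c$. Take the price $p_0=1/2$ and distinct *candidate* prices $p_1,\dots,p_{P-1}\in[1-1/T,1]$. Put

$$
\beta=\min\{\gamma,10\sqrt{h\gamma\log T}\},\qquad H=\frac h{\beta^2}=\max\Big\{\frac h{\gamma^2},\frac1{100\gamma\log T}\Big\},\qquad\epsilon=\frac1{40}\sqrt{\frac P{cT}}.
$$

It suffices to prove a lower bound of order $H\epsilon T$. Since $\beta\ge h\gamma$, we may assume that $\epsilon/\beta^3$ is a sufficiently small constant. Suppose first that $H\ge10^4c^2$, so that $\beta\le1/(100c)$.

*The instances.* In instance $j\ge1$, the arrival rates are $c(1-\gamma)$ at $p_0$, $\lambda=c(1-\beta)$ at $p_j$, and $\lambda+c\epsilon$ at the other candidates. In the null instance, $p_j$ has the same rate as the other candidates.

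Let $T_j$ be the time spent at $p_j$. Following the change-of-measure argument of Auer et al. (2002), choose $j\ge1$ with $\mathbb E_{\rm null}T_j\le T/(P-1)$. The relative entropy of the null law with respect to instance $j$ is at most

$$
\frac{(c\epsilon)^2}\lambda\cdot\frac T{P-1}\le0.02,
$$

where we use only $\lambda\ge c/20$. By Pinsker's inequality, instance $j$ satisfies

$$
\mathbb ET_j\le0.6T.\tag{C.1}
$$

All further expectations refer to this instance.

*The marginal cost of a customer.* Let $\mu$ be the stationary law of the number of customers in the $M/M/c$ queue with arrival rate $\lambda$. Let $\bar g$ be its mean waiting cost rate. Define $d$ by

$$
\lambda\mu(N)d(N)=\sum_{i\le N}\mu(i)\big(\bar g-h(i-c)^+\big).
$$

Detailed balance gives

$$
\lambda d(N)-\min\{N,c\}\,d(N-1)+h(N-c)^+=\bar g.\tag{C.2}
$$

For $N\le c-1$, the defining formula shows that $d$ is positive and increasing. For $N\ge c-1$, summing the geometric tail of $\mu$ gives

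$$
d(N)=\frac{h(N-c+1+z)}{c\beta},\qquad z=\frac{1-\beta}\beta\,\mu(\{0,\dots,c-1\}).
$$

The mean number of idle servers is $c\beta$, so $z\le c$. With $Z=(N-c+1)^+$, we obtain

$$
\frac{hZ}{c\beta}\le d(N)\le\frac{h(Z+z)}{c\beta}.\tag{C.3}
$$

Under any policy, $N_t$ is stochastically dominated by the stationary queue with load $1-\beta/2$. In particular, $\mathbb P(N_t\ge c+i)\le(1-\beta/2)^i$.

Apply Dynkin's formula to $\sum_{i<N}d(i)$, use (C.2), and compare with always posting $p_j$. The terminal value and the waiting after $T$ contribute $O(h/\beta^3)$, and replacing $p_j$ by one costs at most $c$. Therefore

$$
\mathrm{Regret}(\pi,T)\ge\mathbb E\int_0^T\Delta_t\,dt-O(1+h/\beta^3),\tag{C.4}
$$

where $\Delta_t=\lambda-p\lambda_p+(\lambda_p-\lambda)d(N_t)$ when price $p$ is posted.

*The gaps.* At $p_j$ we have $\Delta_t\ge0$. At any other candidate, $\Delta_t\ge c\epsilon(d(N_t)-1)$.

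At $p_0$ we have $\Delta_t\ge c/4$ if $\beta=\gamma$. Otherwise (C.3) gives

$$
\Delta_t\ge\frac c4-\frac{\beta(Z_t+c)}{100\log T},
$$

which is at least $c/8$ when $Z_t\le8\log T/\beta$. By the geometric tail bound, the total contribution of $p_0$ is at least $(c/8)\,\mathbb ET_0-O(1)$.

If $\mathbb ET_0>\beta T$, the expected integral in (C.4) is at least $c\beta T/8-c\epsilon T-O(1)$. This suffices because $\epsilon/\beta^3$ is small. So assume $\mathbb ET_0\le\beta T$.

*The queue is usually long.* Work conservation bounds the expected idle server time by

$$
c\beta T+c\gamma\,\mathbb ET_0+\mathbb EN_T\le2c\beta T.
$$

Let $m=\lceil1/(100c\beta)\rceil\le1/(50c\beta)$ and $f=((m-Z)^+)^2$. Under every price, the generator applied to $f$ is at least $c$ when $1\le Z<m$, at least $-2mc$ when $Z=0$, and nonnegative otherwise. Since $f$ starts at its maximum,

$$
\mathbb E\int_0^T\mathbf 1\{Z_t<m\}\,dt\le(2m+1)\,\mathbb E\int_0^T\mathbf 1\{Z_t=0\}\,dt\le0.12T.
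$$

By (C.1), the policy therefore spends expected time at least $T/4$ at a wrong candidate while $Z_t\ge m$. At such times, $d(N_t)\ge H/(100c^2)$. Hence

$$
\mathbb E\int_0^T\Delta_t\,dt\ge c\epsilon T\Big(\frac H{400c^2}-1\Big)-O(1)\ge\frac{H\epsilon T}{800c}-O(1).
$$

The error term in (C.4) is $O(1+H/\beta)$, which is negligible under the condition on $T$. This proves the theorem when $H\ge10^4c^2$.

*The remaining case.* If $H<10^4c^2$, a lower bound of order $\epsilon T$ suffices. Give $p_0$ and $p_j$ the rate $\lambda=c/20$, and give the other candidates the rate $\lambda-c\epsilon$. The margin exceeds $1/2\ge\gamma$. Relations (C.1)–(C.4) hold with $\beta=19/20$.

The queue is now dominated by the stationary queue with load $1/20$. This gives $\mathbb EZ_t\le1/19$ and $z\le1/19$, so $\mathbb Ed(N_t)\le0.2$. At every price,

$$
\Delta_t\ge c\epsilon\big(\mathbf 1\{p\ne p_j\}-d(N_t)\big).
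$$

By (C.1) and (C.4), the regret is at least $0.2c\epsilon T-O(1)$. ∎
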